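# Basic LP Relaxations of General-Valued CSPs Are Either Discrete or as Hard as Any LP

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the basic linear programming (LP) relaxations of all valued constraint satisfaction problems over a finite label set, with hard constraints allowed. Every constraint language is of one of two kinds. In the first, each feasible relaxation has an optimum that uses only a fixed finite set of fractional labels, whose size is bounded by a function of the number of labels alone. In the second, the general LP reduces to the relaxation in linear time. For a finite language, the denominators needed in optimal solutions are therefore either bounded or, in the worst case, at least exponential. For finite languages we also show that the first case occurs iff the relaxed costs have a symmetric binary fractional polymorphism on some finite grid, and that it is decidable which case occurs.

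## 1 Introduction

Many combinatorial optimization problems ask for labels of variables that minimize a sum of local costs subject to local constraints. They are instances of the *valued constraint satisfaction problem* (VCSP). A particular problem is specified by its *language*, the set of permitted cost functions, where infinite costs express hard constraints. Every VCSP has a *basic LP relaxation*, in which labels are replaced with probability distributions over labels. The usual relaxations of vertex cover, set cover, set packing, maximum satisfiability and multiway cut arise in this way.

These relaxations can behave very differently. Take arbitrary unary and pairwise costs. With two labels, the relaxation has half-integral optima and is solved by a maximum flow [6, 13]. With three labels, every linear program reduces to it in linear time [14]. The first relaxation is a combinatorial problem with one additional label, $\frac12$. The second is linear programming in full generality.

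Průša and Werner [16] asked which LP relaxations are easier than others, and proved several classical ones as hard as any LP. Each proof uses gadgets made for one problem. This leaves open what lies between the two extremes. For linear programs in general, there is a lot in between. Systems with two variables per inequality, for instance, need exponentially large denominators, yet they cannot express addition.

We prove that for basic LP relaxations there is nothing in between. Every language over $d$ labels is either *discrete* or *universal* (Theorem 7.1). For a discrete language, there is a set of at most $c(d)$ distributions such that every feasible relaxation has an optimum using only these. For a universal language, the general LP reduces to the relaxation in linear time, by copying a single gadget. The language may contain hard constraints, may be infinite, and need not contain any unary costs or constants.

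For finite languages we say more. Such a language is discrete iff its relaxation has $\frac1k$-integral optima for some fixed $k$. This holds iff the relaxed costs, restricted to some finite grid, satisfy a discrete form of midpoint convexity (Theorem 7.2). It follows that the classification is decidable (Theorem 7.3). The two cases exclude each other unconditionally, because they differ in the structure of optimal solutions. We do not claim a faster algorithm for every discrete language.

The proof studies maps that send optimal solutions to optimal solutions. Since the relaxation replaces each constraint with the convex hull of integral points, random sampling turns such maps into polynomial ones. If the polynomial maps are affine in a direction that cannot be rounded away, we obtain a gadget for addition. If there is no such direction, we bound the number of fractional labels by counting components of the fixed-point set of one polynomial map.

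The closest earlier results are the hardness theorems for individual relaxations in [14, 15, 16, 17]. Theorems of the same type hold for three-way transportation programs [2] and two-commodity flows [3]. On the other side, half-integral relaxations have been studied as VCSPs over enlarged label sets [8], and multiflow problems with bounded denominators are classified in [7]. The languages whose relaxation has no integrality gap are characterized in [10]. We know of no published classification of languages by the hardness of the relaxation itself. We borrow graph covers [18], the view of rounding as a homomorphism [11], indicator problems [9], minimal ideals of compact semigroups [4], and a commutator argument from universal algebra [5].

In §2 we define the two kinds of languages and replace costs with hard constraints. The algebraic tools are prepared in §3. We construct the reduction in §4, and in §5 we bound the number of fractional labels when this construction does not apply. Midpoint convexity is treated in §6. The main theorems are assembled in §7.

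## 2 Basic LP Relaxation

Let $D$ be a set of $d$ labels. For $S\subseteq D$, let $\Delta(S)\subseteq\mathbb R^D$ be the set of probability distributions with support in $S$, and let $\Delta=\Delta(D)$. We identify labels with the vertices of $\Delta$. The grid $\Delta_k$ consists of the points of $\Delta$ whose coordinates are multiples of $\frac1k$, so that $\Delta_1=D$. For a non-empty convex set $P$, we write $\operatorname{aff}P$ for its affine hull and $\operatorname{dir}P$ for the linear space parallel to this hull.

A *cost function* is a map $\gamma\colon D^r\to\mathbb Q\cup\{\infty\}$. The set where it is finite is $\operatorname{dom}\gamma$. A *language* $\Gamma$ is a set of cost functions. An *instance* $I$ of $\Gamma$ has finitely many variables and terms. A term $c$ consists of a rational weight $w_c>0$, a function $\gamma_c\in\Gamma$, and a scope $(v_{c1},\dots,v_{cr})$ of variables, not necessarily distinct. The *basic LP relaxation* of $I$ is

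$$
\begin{aligned}
\min\quad&\sum_c w_c\sum_{t\in\operatorname{dom}\gamma_c}\gamma_c(t)\,\lambda_c(t),\\
\text{s.t.}\quad&\sum_{t\in\operatorname{dom}\gamma_c:\ t_j=a}\lambda_c(t)=x_{v_{cj}}(a)&&\text{for all }c,j,a,\\
&\lambda_c\ge0,\quad x_v\in\Delta&&\text{for all }c,v.
\end{aligned}\tag{2.1}
$$

Its optimal value is $\operatorname{opt}(I)$, which is $\infty$ if (2.1) is infeasible. We denote by $\operatorname{Opt}(I)$ the set of those $\mathbf x=(x_v)$ that extend to an optimal solution.

Eliminating $\lambda$ replaces each $\gamma$ with its *convex closure* $\hat\gamma\colon\Delta^r\to\mathbb R\cup\{\infty\}$. Here $\hat\gamma(x_1,\dots,x_r)$ is the least expected value of $\gamma$ under a distribution on $\operatorname{dom}\gamma$ with marginals $x_1,\dots,x_r$.

Our reductions start from systems of the form

$$
\sum_{i\in s}\xi_i=1\quad(s\in\mathcal S),\qquad \xi_1,\dots,\xi_n\ge0,\tag{2.2}
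$$

where $|s|\in\{1,3\}$ for all $s\in\mathcal S$ and each variable occurs in some equation. As in [16], the size of a linear program is the total bit length of its non-zero coefficients, and indices are handled at unit cost.

**Theorem 2.1** (Průša and Werner [16, §2 and §4]). *The decision version of linear programming with rational data reduces in linear time to deciding feasibility of (2.2). The latter problem is P-complete under log-space reductions.*

**Definition 2.1.** A language $\Gamma$ is *discrete* if there is a finite set $F\subseteq\Delta$ such that every instance $I$ with $\operatorname{opt}(I)<\infty$ has some $\mathbf x\in\operatorname{Opt}(I)$ with all $x_v\in F$.

**Definition 2.2.** A language $\Gamma$ is *universal* if there are $\tau\in\mathbb Q$, a rational linear form $\varphi$ on $\mathbb R^D$, and a transformation, computable in linear time and in logarithmic space, with the following properties. It maps a system (2.2) to an instance $I$ of $\Gamma$ with unit weights and distinguished variables $v_0,\dots,v_n$. We have $\operatorname{opt}(I)\ge\tau|\mathcal S|$, with equality iff (2.2) is feasible. In the case of equality, $\varphi(x_{v_0})>0$ on $\operatorname{Opt}(I)$ and

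$$
\xi_i=\varphi(x_{v_i})/\varphi(x_{v_0})\tag{2.3}
$$

maps $\operatorname{Opt}(I)$ onto the solution set of (2.2).

**Example 1.** Let $D=\{0,1\}$ and let $\Gamma$ contain only the hard constraint "exactly one of $r$ variables equals 1". This language is discrete, since every variable can take label 1 with probability $\frac1r$. The scope $(v,\dots,v)$ forces this value, so denominators cannot be bounded in terms of $d$ alone. If $r=3$ and we add the constraint "$v=1$", the relaxations include all systems (2.2) and the language becomes universal.

**Lemma 2.1.** *A universal language is not discrete. For every $n$ it has an instance with $O(n)$ terms, unit weights and a feasible relaxation, in which every rational optimum has common denominator $\Omega(2^n)$.*

*Proof.* The equations $\xi_0=1$ and $\xi_0+\zeta+\zeta'=1$ force $\zeta=0$. For $i=1,\dots,n$, add

$$
\begin{aligned}
\xi_{i-1}+\zeta+\eta_i&=1,&\qquad \xi_i+\xi_i'+\eta_i&=1,\\
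\xi_i+\zeta+\eta_i'&=1,&\qquad \xi_i'+\zeta+\eta_i'&=1.
\end{aligned}
$$

This system has the form (2.2), is feasible, and forces $\xi_n=2^{-n}$. So every optimum of the corresponding instance contains points $x,y\in\Delta$ with $\varphi(x)/\varphi(y)=2^{-n}$. No finite set contains such a pair for every $n$. If $\varphi$ is scaled to have integer coefficients, then $0<\varphi(x)\le2^{-n}\|\varphi\|_\infty$ gives the bound on the denominator. □

### 2.1 From Costs to Hard Constraints

For a non-empty relation $R\subseteq D^r$, let $\hat R\subseteq\Delta^r$ be its convex hull. Let $\mathcal R$ be a set of such relations. A *system over $\mathcal R$* has finitely many variables ranging over $\Delta$ and finitely many constraints $(x_{v_1},\dots,x_{v_r})\in\hat R$ with $R\in\mathcal R$. A subset of $\Delta^n$ is *definable* if it is the projection of the solution set of a system to a tuple of its variables. Definable sets are rational polytopes, and they are closed under products and intersections.

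Each finite set $Y\subseteq\Delta$ has a *canonical system*. Its variables are the points of $Y$, and it contains every constraint that these points satisfy. We use it only when $\mathcal R$ is finite.

Let $\operatorname{opt}(I)<\infty$. For a term $c$, let $R_c$ be the set of tuples $t$ such that $\lambda_c(t)>0$ in some optimal solution. Let $\Gamma^*$ be the set of all relations $R_c$ arising from instances of $\Gamma$. If $\Gamma$ is finite, then so is $\Gamma^*$.

**Lemma 2.2.** *If $\operatorname{opt}(I)<\infty$, then $\operatorname{Opt}(I)$ is the solution set of the system that imposes $\hat R_c$ on the scope of each term $c$.*

*Proof.* Optimal solutions satisfy the system by the definition of $R_c$. Conversely, a solution $\mathbf x$ of the system extends to a feasible $(\mathbf x,\lambda)$ with each $\lambda_c$ supported in $R_c$.

Let $(\mathbf x^\circ,\lambda^\circ)$ be the average of the optimal vertices of (2.1). Then $\lambda_c^\circ$ has support $R_c$, and $x_v^\circ$ has support $D$ if $v$ occurs in no term. Hence $(1+\varepsilon)(\mathbf x^\circ,\lambda^\circ)-\varepsilon(\mathbf x,\lambda)$ is feasible for small $\varepsilon>0$. Its cost is at least $\operatorname{opt}(I)$, so the cost of $(\mathbf x,\lambda)$ is at most $\operatorname{opt}(I)$. □

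The next lemma shows that each $\hat R_c$ can be used separately from the instance that produced it. It rests on the known fact that a rational solution lifts to an integral solution of a covering instance, see [18].

**Lemma 2.3.** *For each $R\in\Gamma^*$ there is an instance $I_R$ of $\Gamma$ with a tuple of variables, called terminals, such that $\operatorname{Opt}(I_R)$ projects onto $\hat R$. Moreover, every tuple of $R$ extends to an integral point of $\operatorname{Opt}(I_R)$.*

*Proof.* Let $R=R_{c_0}=\{t^1,\dots,t^m\}$ arise from $I$. Take $(\mathbf x^\circ,\lambda^\circ)$ as above, let $q$ be its common denominator, and write $[q]=\{1,\dots,q\}$. Choose maps $\alpha_v\colon[q]\to D$ and $\beta_c\colon[q]\to R_c$ that send the uniform distribution to $x_v^\circ$ and $\lambda_c^\circ$. By the marginal constraints, there are permutations $\pi_{cj}$ of $[q]$ with $\alpha_{v_{cj}}(\pi_{cj}i)=\beta_c(i)_j$ for all $i$.

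The instance $I_R$ has variables $(v,\omega)$ and terms $(c,\omega)$, where $\omega\in[q]^m$. Term $(c,\omega)$ has the weight and cost function of $c$. Its $j$th variable is $(v_{cj},\pi_{cj}\omega)$, with $\pi_{cj}$ acting on each coordinate.

Averaging a feasible solution of the relaxation of $I_R$ over $\omega$ gives a feasible solution for $I$ and divides the cost by $q^m$. For each $l\le m$, the labeling $(v,\omega)\mapsto\alpha_v(\omega_l)$ averages to $(\mathbf x^\circ,\lambda^\circ)$. These $m$ labelings are therefore optimal, and every optimum of $I_R$ averages to an optimum of $I$. In particular, every optimal $\lambda_{(c_0,\omega)}$ is supported in $R$.

Choose $\omega$ with $\beta_{c_0}(\omega_l)=t^l$ for all $l$, and let the terminals be the scope of $(c_0,\omega)$. The projection of $\operatorname{Opt}(I_R)$ is convex and lies in $\hat R$. It contains $t^l$, by the $l$th labeling. □

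**Lemma 2.4.** *Every non-empty set definable over $\Gamma^*$ is a projection of $\operatorname{Opt}(I)$ for an instance $I$ of $\Gamma$.*

*Proof.* Replace each constraint $\hat R$ of the defining system with a new copy of $I_R$, whose terminals are identified with the scope of the constraint. If two terminals coincide, this merges two variables that $\hat R$ forces to be equal anyway. The total cost is at least the sum of the optimal values of the copies. Equality holds iff all copies are solved optimally, and this can be achieved exactly for the solutions of the system. □

**Lemma 2.5.** *If $\Gamma$ is finite and discrete, the set $F$ can be chosen rational without increasing its size.*

*Proof.* The canonical system of $F$ over $\Gamma^*$ is feasible, so it has a rational solution $g\colon F\to\Delta$. By Lemma 2.2, applying $g$ to an optimum with values in $F$ gives an optimum. □

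## 3 Polymorphisms of the Relaxation

In §3–§5, we fix a finite set $\mathcal R$ of non-empty relations on $D$. A map $h$ with $m$ arguments *preserves* a set $P$ of tuples if $h(t^1,\dots,t^m)\in P$ whenever $t^1,\dots,t^m\in P$, where $h$ is applied componentwise.

A *polymorphism* is a map $h\colon\Delta^m\to\Delta$, not necessarily continuous, that preserves $\hat R$ for all $R\in\mathcal R$. For $m=1$ it is called an *endomorphism*. Polymorphisms preserve all definable sets. They include the projections and are closed under composition and convex combinations.

A polymorphism is *polynomial* if it is given by polynomials with real coefficients. We then regard it as a map $(\operatorname{aff}\Delta)^m\to\operatorname{aff}\Delta$. A polynomial map that preserves a non-empty convex set also preserves its affine hull, because a polynomial vanishing on a convex set vanishes on the hull.

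### 3.1 Sampling

Let $\mathcal F_{m,k}$ be the set of maps $f\colon\Delta_k^m\to\Delta$ such that $f(t^1,\dots,t^m)\in\hat R$ for all $R\in\mathcal R$ and all $t^1,\dots,t^m\in\hat R\cap\Delta_k^r$. This is the solution set of a system with variable set $\Delta_k^m$, an indicator problem in the sense of [9]. It contains the restrictions of all $m$-ary polymorphisms.

For a map $f$ on $\Delta_k^m$, define its Bernstein polynomial

$$
Bf(x^1,\dots,x^m)=\mathbb E\,f(\tilde x^1,\dots,\tilde x^m),
$$

where $\tilde x^l$ is the average of $k$ labels drawn from $x^l$, and all draws are independent.

**Lemma 3.1.** *If $f\in\mathcal F_{m,k}$, then $Bf$ is a polynomial polymorphism.*

*Proof.* Let $t^1,\dots,t^m\in\hat R$. Each $t^l$ is the mean of a distribution on $R$. Let $\tilde t^l\in\hat R\cap\Delta_k^r$ be the average of $k$ independent tuples drawn from it. Then $f(\tilde t^1,\dots,\tilde t^m)$ lies in the convex set $\hat R$, and its expectation is $Bf(t^1,\dots,t^m)$. □

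The following lemma converts linear identities between polynomial polymorphisms into finite gadgets.

**Lemma 3.2.** *Let $L\subseteq(\operatorname{aff}\Delta)^n$ be a rational affine subspace that meets $\Delta^n$ and is preserved by all polynomial polymorphisms. Then $L\cap\Delta^n$ is definable.*

*Proof.* Let $t^1,\dots,t^m$ be the vertices of $L\cap\Delta^n$, and choose $k$ so that they lie in $\Delta_k^n$. The set

$$P=\{f(t^1,\dots,t^m)\mid f\in\mathcal F_{m,k}\}\subseteq\Delta^n$$

is definable and contains every $t^l$. It remains to prove $P\subseteq L$.

Let $\Pi$ be the space of polynomial maps $(\operatorname{aff}\Delta)^m\to\mathbb R^D$ of degree at most $k$ in each argument. The monomials $\prod_a x(a)^{ky(a)}$, $y\in\Delta_k$, form a basis of the polynomials of degree at most $k$ on $\operatorname{aff}\Delta$. Hence $B$ is a linear bijection from the maps $\Delta_k^m\to\mathbb R^D$ to $\Pi$. The polynomial $\prod_a\binom{kx(a)}{ky(a)}$ equals 1 at $y$ and 0 at the other grid points. Hence restriction to $\Delta_k^m$ is a linear bijection in the opposite direction.

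It follows that $T\colon h\mapsto B(h|_{\Delta_k^m})$ is a linear bijection of $\Pi$. Let $\mathcal G$ be the set of polymorphisms in $\Pi$. By Lemma 3.1, $T$ maps $\mathcal G$ into itself. So it maps $\operatorname{aff}\mathcal G$ into itself, and by comparing dimensions, onto itself.

For $f\in\mathcal F_{m,k}$ we have $Bf\in\mathcal G$, hence $Bf=Th$ for some $h\in\operatorname{aff}\mathcal G$. Then $f$ is the restriction of $h$. An affine combination of polynomial polymorphisms preserves $L$, so $f(t^1,\dots,t^m)\in L$. □

For $f\in\mathcal F_{n,1}$, the map $h_f(x)=Bf(x,\dots,x)$ is a polynomial endomorphism of degree at most $n$. Put

$$
N=d^2,\qquad Q(x)=\{h_f(x)\mid f\in\mathcal F_{N,1}\}.\tag{3.1}
$$

The polytope $Q(x)$ is a linear image of $\mathcal F_{N,1}$. By adding unused arguments, we see that it contains $h_f(x)$ for all $f\in\mathcal F_{n,1}$ with $n\le N$.

**Lemma 3.3.** *If $x\in\Delta$ has support $S$ and $Q(x)\subseteq\Delta(S)$, then $\Delta(S)$ is definable.*

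*Proof.* Let $\mathbf a\in S^N$ contain every label of $S$. It is drawn from $x$ with positive probability, so $f(\mathbf a)\in\Delta(S)$ for all $f\in\mathcal F_{N,1}$. The definable set $\{f(\mathbf a)\mid f\in\mathcal F_{N,1}\}$ is convex and contains $S$, thanks to the projections. Thus it equals $\Delta(S)$. □

### 3.2 The Core

Let $E$ be the set of all endomorphisms. It is convex, and it is compact in the product topology of $\Delta^\Delta$. We choose an endomorphism that rounds as much as possible, using a minimal left ideal as in [4].

**Lemma 3.4.** *There is $e\in E$ such that $e\circ g\circ e=e$ for all $g\in E$.*

*Proof.* For a fixed $g$, the map $h\mapsto h\circ g$ is continuous and affine. So the sets $Eg=\{h\circ g\mid h\in E\}$ are compact and convex. If $g'\in Eg$, then $Eg'\subseteq Eg$. By compactness and Zorn's lemma, one of these sets, say $Ee$, is minimal under inclusion.

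Let $g\in E$. The continuous affine map $h\mapsto h\circ g\circ e$ sends $Ee$ to itself. By the Markov–Kakutani theorem it has a fixed point $h\in Ee$. Minimality gives $Eh=Ee$, so $e=h'\circ h$ for some $h'\in E$. Then $e\circ g\circ e=h'\circ h\circ g\circ e=h'\circ h=e$. □

Fix such an $e$ and call $C=e(\Delta)$ the *core*. The *orbit* $O(x)=\{g(x)\mid g\in E\}$ of a point $x$ is compact and convex. It contains $x$ and is mapped into itself by all endomorphisms. For $x\in C$, Lemma 3.4 says that $e$ maps all of $O(x)$ to $x$.

**Lemma 3.5.** *Let $x\in C$.*

*(a) A definable subset of $\Delta$ that meets $O(x)$ contains $O(x)$.*

*(b) If a closed set $\Phi\subseteq\Delta$ is disjoint from $O(x)$, then it is disjoint from some definable set containing $x$.*

*Proof.* (a) If the set contains $g(x)$, it contains $e(g(x))=x$, and hence $O(x)$.

(b) For a finite set $Y\ni x$, project the solution set of its canonical system to the variable $x$. This gives a definable set containing $x$. Suppose that all these sets meet $\Phi$. Then the closed sets

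$$\{g\in\Delta^\Delta\mid g|_Y\text{ solves the canonical system of }Y,\ g(x)\in\Phi\}$$

have the finite intersection property. A common element is an endomorphism with $g(x)\in\Phi$, a contradiction. □

### 3.3 Affine Factors

Let $S\ne\emptyset$ be such that $\Delta(S)$ is definable, and let $U=\operatorname{aff}\Delta(S)$. A *congruence on $S$* is a rational linear subspace $K\subseteq\operatorname{dir}U$ such that all polynomial polymorphisms preserve

$$\{(x,y)\in U^2\mid x-y\in K\}.$$

The spaces $0$ and $\operatorname{dir}U$ are congruences, and so is the intersection of two congruences. Polynomial polymorphisms act on the affine space $U/K$. By Lemma 3.2, all polymorphisms act on the polytope $\Delta(S)/K$. We denote the induced maps by the same letters.

**Definition 3.1.** An *affine factor* is a triple $(S,K,W)$, where $K\subsetneq W$ are congruences on $S$ with the following property. For every $m$-ary polynomial polymorphism $h$ and every $\mathbf z\in U^m$, the map $\mathbf w\mapsto h(\mathbf z+\mathbf w)\bmod K$ is affine on $W^m$. The factor is *separating* if $x-y\in W\setminus K$ for some $x,y\in C\cap\Delta(S)$.

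The existence of a separating affine factor will turn out to be the border between the two kinds of languages.

## 4 Reduction to the LP Relaxation

The reduction uses one gadget. It has three arguments that carry numbers and two arguments, $u$ and $o$, that represent one and zero.

**Definition 4.1.** An *adder* is a non-empty rational polytope $\Theta\subseteq\Delta^5$ together with a rational linear form $\varphi$, such that every $(z_1,z_2,z_3,u,o)\in\Theta$ satisfies

$$
\varphi(o)=0,\qquad\varphi(z_i)\ge0,\qquad\varphi(z_1)+\varphi(z_2)+\varphi(z_3)=\varphi(u)>0,\tag{4.1}
$$

$$
(u,o,o,u,o),\ (o,u,o,u,o),\ (o,o,u,u,o)\in\Theta.\tag{4.2}
$$

**Proposition 4.1.** *If an adder is a projection of $\operatorname{Opt}(I_0)$ for an instance $I_0$ of $\Gamma$, then $\Gamma$ is universal.*

*Proof.* By scaling the weights and repeating terms, we may assume that $I_0$ has unit weights. Let $\tau=\operatorname{opt}(I_0)$. The five terminals of $I_0$ are distinct variables, by (4.2) and $u\ne o$.

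Given (2.2), create variables $v_0,v_1,\dots,v_n$ and $v_*$. For each $s=\{i,j,l\}$, attach a new copy of $I_0$ at $(v_i,v_j,v_l,v_0,v_*)$. For each $s=\{i\}$, attach one at $(v_i,v_*,v_*,v_0,v_*)$. As $I_0$ is fixed, this takes linear time and logarithmic space. The resulting instance has value at least $\tau|\mathcal S|$. Equality holds iff the shared variables can be set so that all these 5-tuples lie in $\Theta$.

If they are so set, (4.1) shows that (2.3) solves (2.2). Conversely, let $\xi$ solve (2.2), so that $0\le\xi_i\le1$. Take $u,o$ from any tuple of $\Theta$ and put

$$
x_{v_0}=u,\qquad x_{v_*}=o,\qquad x_{v_i}=(1-\xi_i)\,o+\xi_i u.\tag{4.3}
$$

Each 5-tuple is then a convex combination of the tuples in (4.2), and (2.3) returns $\xi$. □

**Proposition 4.2.** *If $\mathcal R$ has a separating affine factor, then some adder is definable.*

*Proof.* Let $(S,K,W)$ be the factor. A bar denotes the image modulo $K$, and $\bar\Delta=\Delta(S)/K$.

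As the first step, we obtain linear equations. For rational numbers $\alpha_1,\dots,\alpha_n$ with sum zero, let

$$
L_\alpha=\Big\{(z_1,\dots,z_n)\in U^n\ \Big|\ z_i-z_j\in W\text{ for all }i,j,\ \ \sum_i\alpha_iz_i\in K\Big\}.
$$

Apply a polynomial polymorphism $h$ to $m$ tuples of $L_\alpha$, and let $\mathbf z_i\in U^m$ collect their $i$th components. The points $h(\mathbf z_i)$ agree modulo $W$. Modulo $K$, we have $h(\mathbf z_i)=h(\mathbf z_1)+\Lambda(\mathbf z_i-\mathbf z_1)$, where $\Lambda$ is linear on $W^m$ and vanishes on $K^m$. Hence $\sum_i\alpha_ih(\mathbf z_i)=\Lambda(\sum_i\alpha_i\mathbf z_i)=0$ modulo $K$. By Lemma 3.2, $L_\alpha\cap\Delta^n$ is definable.

Taking $\alpha=(1,1,-2)$, we see that $e$ preserves midpoints on each segment of $\bar\Delta$ parallel to $\bar W$. It is in fact affine on such a segment. Indeed, let $\delta(t)$, $0\le t\le1$, be its deviation from the affine map with the same end values. Then $\delta$ is bounded, and $\delta(t)$ equals $\frac12\delta(2t)$ or $\frac12\delta(2t-1)$. So $\delta=0$.

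As the second step, we obtain a zero. Let $x,y\in C\cap\Delta(S)$ with $x-y\in W\setminus K$. The line through $\bar x,\bar y$ meets $\bar\Delta$ in a segment. On it, $e$ is affine and fixes two points, so it fixes both ends. Applying $e$ to preimages of the ends, we may assume that $\bar x,\bar y$ are the ends.

Let $\Phi$ be the smallest face of $\bar\Delta$ containing $\overline{O(y)}$. Since the orbit is convex, $g(\bar y)$ lies in the relative interior of $\Phi$ for some $g\in E$. The preimage of $\Phi$ in $\Delta(S)$ is a face $\Delta(S_0)$, and $g(\bar y)$ has a preimage $z$ with support exactly $S_0$. Every endomorphism maps $\bar z$ into $\overline{O(y)}\subseteq\Phi$. Hence $Q(z)\subseteq\Delta(S_0)$, and $\Delta(S_0)$ is definable by Lemma 3.3.

As the third step, we obtain a unit. Suppose that $x\in\Delta(S_0)$. Then $g(\bar x)\in\Phi$, so the point $g(\bar y)+\varepsilon(g(\bar y)-g(\bar x))$ lies in $\Phi$ for small $\varepsilon>0$. The segment from $g(\bar x)$ to this point is parallel to $\bar W$. By the first step and Lemma 3.4, $e$ maps the point to $\bar y+\varepsilon(\bar y-\bar x)$. This lies outside $\bar\Delta$, a contradiction.

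Thus $x\notin\Delta(S_0)$. By Lemma 3.5(a), $O(x)$ is disjoint from $\Delta(S_0)$. By Lemma 3.5(b), some definable set $P\ni x$ is disjoint from $\Delta(S_0)$.

A rational supporting hyperplane of the face $\Phi$ gives a linear form $\varphi$ that vanishes on $K$ and on $\Delta(S_0)$, and is positive on the rest of $\Delta(S)$. Put

$$
\Theta=\{(z_1,z_2,z_3,u,o)\in L_{(1,1,1,-1,-2)}\cap\Delta^5\mid u\in P,\ o\in\Delta(S_0)\}.
$$

This set is definable and contains $(x,y,y,x,y)$. Conditions (4.1) and (4.2) follow directly from its definition. □

## 5 Bounding the Core

We now show that without a separating affine factor the core is finite. The main case is that of a minimal factor which is not affine.

### 5.1 Non-affine Factors

Throughout §5.1, let $K\subsetneq W$ be congruences on $S$. We assume that every congruence properly containing $K$ contains $W$, and that $(S,K,W)$ is not an affine factor. A bar again denotes the image modulo $K$.

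Let $A\subseteq\bar U$ be the set of images of the labels in $S$. It affinely spans $\bar U$. Let $G$ be the group of affine bijections $\sigma$ of $\bar U$ that permute $A$ and satisfy

$$h(\sigma z_1,\dots,\sigma z_m)=\sigma h(z_1,\dots,z_m)$$

for all polynomial polymorphisms $h$. These bijections are rational, and $|G|\le d!$. We write $\sigma'$ for the linear part of $\sigma$, and $G_z$ for the stabilizer of a point $z$.

Each $f\in\mathcal F_{n,1}$ is a restriction of the polynomial polymorphism $Bf$, so it induces a map $\bar f\colon A^n\to\bar U$. These maps form a rational polytope, which is preserved by polynomial polymorphisms acting pointwise. Its affine hull $M_n$ is therefore also preserved. It contains the projections.

The next lemma says that a member of $M_n$ can be changed along $\bar W$ on a single $G$-orbit of tuples. Second differences play the role of commutators [5] in its proof.

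**Lemma 5.1.** *Let $\mathbf a\in A^n$ contain every element of $A$, and let $w\in\bar W$. There is $p\in\operatorname{dir}M_n$ with $p(\sigma\mathbf a)=\sigma'w$ for all $\sigma\in G$, and $p(\mathbf b)=0$ for all other $\mathbf b\in A^n$.*

*Proof.* Evaluation at $\mathbf a$ maps $M_n$ onto $\bar U$, because the projections give all of $A$. For $J\subseteq A^n$, define the rational subspace

$$
K_J=\{p(\mathbf a)\mid p\in\operatorname{dir}M_n,\ p|_J=0\}.
$$

First, $K_J$ is the image of a congruence. Let $\mathbf z\in\bar U^m$ and $\mathbf w\in K_J^m$. Choose $\mathbf s\in M_n^m$ with value $\mathbf z$ at $\mathbf a$, and $\mathbf p\in(\operatorname{dir}M_n)^m$ with value $\mathbf w$ at $\mathbf a$ and value zero on $J$. For a polynomial polymorphism $h$, the difference $h(\mathbf s+\mathbf p)-h(\mathbf s)$ lies in $\operatorname{dir}M_n$ and vanishes on $J$. Evaluating at $\mathbf a$ gives $h(\mathbf z+\mathbf w)-h(\mathbf z)\in K_J$. By the assumption on $W$, either $K_J=0$ or $K_J\supseteq\bar W$.

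Second, if $K_J$ and $K_{J'}$ are non-zero, so is $K_{J\cup J'}$. As the factor is not affine, there are $h$, $\mathbf z$ and $\mathbf w,\mathbf w'\in\bar W^m$ with

$$
h(\mathbf z+\mathbf w+\mathbf w')-h(\mathbf z+\mathbf w)-h(\mathbf z+\mathbf w')+h(\mathbf z)\ne0.\tag{5.1}
$$

Lift $\mathbf z,\mathbf w,\mathbf w'$ to $\mathbf s,\mathbf p,\mathbf p'$ as before, with $\mathbf p$ vanishing on $J$ and $\mathbf p'$ vanishing on $J'$. The map

$$h(\mathbf s+\mathbf p+\mathbf p')-h(\mathbf s+\mathbf p)-h(\mathbf s+\mathbf p')+h(\mathbf s)$$

lies in $\operatorname{dir}M_n$ and vanishes on $J\cup J'$. Its value at $\mathbf a$ is (5.1).

Third, if $K_{\{\mathbf b\}}=0$, then $\mathbf b\in G\mathbf a$. In this case, $\{(s(\mathbf b),s(\mathbf a))\mid s\in M_n\}$ is the graph of an affine map from an affine subspace of $\bar U$ onto $\bar U$. By dimension, this map is a bijection of $\bar U$. Let $\sigma$ be its inverse. Taking projections for $s$ gives $\sigma\mathbf a=\mathbf b$, so $\sigma$ permutes $A$. Its graph is preserved by polynomial polymorphisms, so $\sigma\in G$.

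Now let $J=A^n\setminus G\mathbf a$. The three observations give $K_J\supseteq\bar W$, which is also true if $J$ is empty. Choose $p\in\operatorname{dir}M_n$ with $p|_J=0$ and $p(\mathbf a)=w$. Every $\bar f$ commutes with every $\sigma\in G$, hence $p(\sigma\mathbf a)=\sigma'p(\mathbf a)$. □

**Lemma 5.2.** *Let $x\in\Delta$ have support $S$. If $w\in\bar W$ satisfies $\sigma'w=w$ for all $\sigma\in G_{\bar x}$, then $w\in\operatorname{dir}\overline{Q(x)}$.*

*Proof.* The point $x$ induces a positive distribution $\mu$ on $A$ with mean $\bar x$. For $n\le N$, the affine map

$$s\mapsto\sum_{\mathbf b\in A^n}\mu(b_1)\cdots\mu(b_n)\,s(\mathbf b)$$

sends each $\bar f$ to $h_f(\bar x)\in\overline{Q(x)}$. Apply its linear part to the map $p$ of Lemma 5.1, where $\mathbf a$ contains each $a\in A$ exactly $n_a\ge1$ times. We obtain

$$
\sum_{\sigma\in G}\psi(\mu\circ\sigma)\,\sigma'w\in\operatorname{dir}\overline{Q(x)}\tag{5.2}
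$$

for the monomial $\psi(y)=\prod_a y_a^{n_a}$. By linearity, (5.2) holds for every polynomial $\psi$ of degree at most $N$ that is divisible by $\prod_a y_a$. Take

$$
\psi(y)=\prod_{a\in A}\Big(y_a\prod_{\beta\in\mu(A)\setminus\{\mu(a)\}}(y_a-\beta)\Big),
$$

whose degree is at most $|A|^2\le N$. Then $\psi(\mu\circ\sigma)\neq0$ iff $\mu\circ\sigma=\mu$. Every such $\sigma$ fixes $\bar x$, so $\sigma'w=w$. The sum in (5.2) is thus a non-zero multiple of $w$. □

Call a point of $C\cap\Delta(S)$ *inner* if it lies in no definable face $\Delta(S')$ with $S'\subsetneq S$. We will use Milnor's theorem [12] in the following form: a subset of $\mathbb R^m$, $m\ge1$, given by polynomial equations of degree at most $N$ has at most $N(2N-1)^{m-1}$ connected components.

**Lemma 5.3.** *Let $X$ be a set of inner points that agree modulo $W$ and whose images $\bar x$ have the same stabilizer $H\subseteq G$. Then $|\bar X|\le(2N)^d$.*

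*Proof.* Assume $X\ne\emptyset$. We begin with three properties of the orbits of the points $x\in X$.

1. If $\bar x\ne\bar y$, then $\overline{O(x)}$ and $\overline{O(y)}$ are disjoint. Indeed, $e$ maps the first set to $\bar x$ and the second to $\bar y$.
2. Every point of $\overline{O(x)}$ has stabilizer $H$. Indeed, for $\sigma\in G$ the set $\{z\in\Delta(S)\mid\sigma\bar z=\bar z\}$ is definable by Lemma 3.2, so Lemma 3.5(a) applies to it.
3. All the orbits $O(x)$ have the same image in $U/W$, because endomorphisms respect $W$.

Let $h=h_f$, where $f$ lies in the relative interior of $\mathcal F_{N,1}$. Linear maps send relative interiors onto relative interiors. Hence $h(z)$ lies in the relative interior of $Q(z)$ for every $z\in\Delta$.

By Brouwer's theorem, $h$ has a fixed point $b$ in the common image from property 3. Define

$$
L=\{z\in\bar U\mid z\bmod W=b,\ \ \sigma z=z\text{ for all }\sigma\in H\},\qquad Z=\{z\in L\mid h(z)=z\}.
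$$

For $x\in X$, the set $\overline{O(x)}\cap L$ is non-empty, compact and convex, and $h$ maps it into itself. By Brouwer's theorem again, the closed set $Z_x=\overline{O(x)}\cap Z$ is non-empty.

We claim that $Z_x$ is open in $Z$. Let $z\in Z_x$. The preimages of $z$ in $O(x)$ form a convex set, so one of them, $x'$, has a support $S'$ that contains the supports of all the others. Since $h(z)=z$, the point $h(x')$ is another such preimage, and so it lies in $\Delta(S')$. As it lies in the relative interior of $Q(x')$, we get $Q(x')\subseteq\Delta(S')$. By Lemma 3.3, $\Delta(S')$ is definable. By Lemma 3.5(a) it contains $x$. Since $x$ is inner, $S'=S$.

Lemma 5.2 and property 2 now give $\operatorname{dir}L\subseteq\operatorname{dir}\overline{Q(x')}$. The point $z=h(z)$ lies in the relative interior of $\overline{Q(x')}\subseteq\overline{O(x)}$. So $\overline{O(x)}$ contains a neighborhood of $z$ in $L$, which proves the claim.

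Each $Z_x$ is therefore a non-empty union of connected components of $Z$. By property 1, different points of $\bar X$ give disjoint unions. The set $Z$ is given by equations of degree at most $N$ in a space of dimension less than $d$, so Milnor's theorem completes the proof. □

### 5.2 Induction

**Proposition 5.1.** *There is a computable function $c$ such that $|C|\le c(d)$ whenever $\mathcal R$ has no separating affine factor.*

*Proof.* Define $c_0=1$ and

$$
c_{\rho}=c_{\rho-1}^2+\big(2^d+2^{d!}(2N)^d\big)\,c_{\rho-1}.
$$

For a definable face $\Delta(S)$ and a congruence $K$ on $S$, let $\nu(S,K)$ be the number of classes of $C\cap\Delta(S)$ modulo $K$. We prove $\nu(S,K)\le c_\rho$ by induction on $\rho=d|S|+\dim(U/K)$. Note that $\rho$ decreases if $K$ is enlarged. It also decreases if $S$ is replaced with a proper subset, whatever the new congruence is.

If $K=\operatorname{dir}U$, then $\nu(S,K)\le1$. If $K$ is the intersection of two larger congruences, a class modulo $K$ is determined by the classes modulo these two, so $\nu(S,K)\le c_{\rho-1}^2$.

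Otherwise the congruences properly containing $K$ are closed under intersection, so there is a least one, $W$. If $(S,K,W)$ is an affine factor, it is not separating. Then $\nu(S,K)=\nu(S,W)\le c_{\rho-1}$.

If it is not an affine factor, §5.1 applies. At most $2^dc_{\rho-1}$ points of $C\cap\Delta(S)$ are not inner, by the induction hypothesis for the pairs $(S',0)$. Group the inner points by their class modulo $W$ and by their stabilizer. There are at most $2^{d!}c_{\rho-1}$ groups. By Lemma 5.3, each meets at most $(2N)^d$ classes modulo $K$. This finishes the induction.

Finally, $|C|=\nu(D,0)\le c_{d^2+d}$, and we take this number for $c(d)$. □

**Remark 1.** It is essential that the constraints are convex hulls of integral points, which we used in Lemma 3.1. Consider variables in $[0,1]$ with the constraints $x=1$ and $x=2y$. They force all the values $2^{-n}$. Yet they define no adder, because they are preserved by the maximum, whereas the maximum of the first two tuples in (4.2) violates (4.1).

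## 6 Midpoint Rules

Discreteness is a statement about all instances. Here we give a finite certificate for it. Let $\Gamma$ be finite, and let $\Gamma_k$ be the language over the label set $\Delta_k$ obtained by restricting each $\hat\gamma$, $\gamma\in\Gamma$, to the grid.

**Definition 6.1.** A *midpoint rule* for $\Gamma_k$ is a probability distribution on commutative operations $\ast\colon\Delta_k^2\to\Delta_k$ such that

$$
\mathbb E\,\hat\gamma(\mathbf x\ast\mathbf y)\le\tfrac12\hat\gamma(\mathbf x)+\tfrac12\hat\gamma(\mathbf y)\tag{6.1}
$$

for all $\gamma\in\Gamma$ and all tuples $\mathbf x,\mathbf y$ of grid points at which $\hat\gamma$ is finite.

In the terminology of [10], this is a symmetric binary fractional polymorphism of $\Gamma_k$. We need two published results. An operation $f$ is *idempotent* if $f(a,\dots,a)=a$, and *cyclic* if it is invariant under cyclic shifts of its arguments.

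**Theorem 6.1** (Kolmogorov, Thapper and Živný [10]). *The basic LP relaxation gives the exact optimal value for every instance of a language iff the language has a symmetric fractional polymorphism of every arity.*

**Theorem 6.2** (Barto and Kozik [1]). *If an idempotent algebra on a finite set $F$ has a cyclic term of arity at least two, then it has a cyclic term of arity $p$ for every prime $p>|F|$.*

**Lemma 6.1.** *Suppose that for infinitely many primes $p$, all relations of $\mathcal R$ are preserved by an idempotent cyclic operation $f\colon D^p\to D$. Then $\mathcal R$ has no affine factor.*

*Proof.* Suppose that $(S,K,W)$ is an affine factor. Choose an integer vector $w\in W\setminus K$ and an integer linear form $\psi$ that vanishes on $K$ but not at $w$.

We have $f\in\mathcal F_{p,1}$, and $Bf$ is the multilinear extension of $f$. For $x\in U$, the coefficient of $t^p$ in $Bf(x+tw,\dots,x+tw)$ is the integer vector

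$$
y=\sum_{\mathbf a\in D^p}w(a_1)\cdots w(a_p)\,f(\mathbf a),
$$

where the label $f(\mathbf a)$ is read as a unit vector. Since the factor is affine and $p\ge2$, we have $y\in K$.

The non-constant tuples $\mathbf a$ split into cyclic orbits of size $p$, and the summand is constant on each orbit. By idempotence and Fermat's little theorem, $y(a)\equiv w(a)^p\equiv w(a)\pmod p$ for every label $a$. Hence $\psi(w)\equiv\psi(y)=0\pmod p$. This cannot hold for infinitely many $p$. □

**Proposition 6.1.** *If $\Gamma$ is finite and some $\Gamma_k$ has a midpoint rule, then $\Gamma$ is discrete.*

*Proof.* Fix an operation $\ast$ that has positive probability in the rule. For $R\in\Gamma^*$, consider the points of $\operatorname{Opt}(I_R)$ with all values in $\Delta_k$, and let $R'\subseteq\Delta_k^r$ be their projection to the terminals. By Lemma 2.3, $R\subseteq R'\subseteq\hat R$.

Combine two such points by a random operation from the rule. By (6.1) the expected cost is at most $\operatorname{opt}(I_R)$, and no outcome costs less. So every outcome is optimal, and $\ast$ preserves $R'$.

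Pass to the core of the finite relational structure $(\Delta_k,\{R'\})$. That is, take a retraction $\pi$ of $\Delta_k$ onto a smallest possible subset $F$, subject to preserving all $R'$. Put $R''=R'\cap F^r$. Every map $F\to F$ that preserves all $R''$ is then a permutation, and its inverse, being one of its powers, preserves them too. In particular, $\alpha(a)=\pi(a\ast a)$ is such a permutation. So $\alpha^{-1}(\pi(a\ast b))$ is an idempotent commutative operation on $F$ that preserves all $R''$.

By Theorem 6.2 and Lemma 6.1, the relations $R''$, viewed over the label set $F$, have no affine factor. By Proposition 5.1 they have an endomorphism $e_0$ with finite range, acting on the distributions over $F$.

Now compose three maps. Send $x\in\Delta$ to the distribution of $\pi(a)$, where $a$ is drawn from $x$. Apply $e_0$. Then take the mean of the resulting distribution on $F\subseteq\Delta$. The first map sends $\hat R$ into the convex hull of $R''$, taken over the label set $F$. The second preserves this hull, and the third sends it back into $\hat R$. The composition is thus an endomorphism for $\Gamma^*$ with finite range. By Lemma 2.2, $\Gamma$ is discrete. □

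## 7 Final Classification Results

It remains to put the pieces together.

**Theorem 7.1.** *Let $\Gamma$ be any language over $d$ labels. Exactly one of the following holds.*

*(a) $\Gamma$ is discrete, with a set $F$ of at most $c(d)$ distributions. If $\Gamma$ is finite, $F$ can be chosen rational.*

*(b) $\Gamma$ is universal. Then the decision version of linear programming reduces in linear time to comparing the optimal value of the basic LP relaxation with a threshold, already for instances of a finite subset of $\Gamma$ with unit weights. For this subset, the comparison is P-complete under log-space reductions.*

*Proof.* The cases exclude each other by Lemma 2.1.

Let $\Gamma$ be finite and put $\mathcal R=\Gamma^*$. If there is a separating affine factor, then $\Gamma$ is universal by Proposition 4.2, Lemma 2.4 and Proposition 4.1. The remaining claims in (b) follow from Theorem 2.1. If there is none, then $|C|\le c(d)$ by Proposition 5.1. By Lemma 2.2, applying $e$ to an optimum gives an optimum with values in $C$. Together with Lemma 2.5, this proves (a).

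Let $\Gamma$ be infinite. If one of its finite subsets is universal, (b) holds. Otherwise, for each instance $I$ with $\operatorname{opt}(I)<\infty$, consider the tuples in $\Delta^{c(d)}$ whose entries include all values of some point of $\operatorname{Opt}(I)$. They form a closed set, since there are finitely many ways to assign variables to entries. Finitely many instances use only a finite subset of $\Gamma$, so these sets have the finite intersection property. The entries of a common element form the required set $F$. □

**Theorem 7.2.** *For a finite language $\Gamma$, the following are equivalent.*

1. *$\Gamma$ is discrete.*
2. *There is $k$ such that every feasible relaxation has an optimum with all $x_v\in\Delta_k$.*
3. *There is $k$ such that $\Gamma_k$ has a midpoint rule.*

*If they fail, the relaxations of some instances with $O(n)$ terms and unit weights need common denominators $\Omega(2^n)$.*

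*Proof.* Lemma 2.5 shows that 1 implies 2, and Proposition 6.1 shows that 3 implies 1.

Assume 2. An instance of $\Gamma_k$ arises from an instance $I$ of $\Gamma$, and its integral optimal value is $\operatorname{opt}(I)$. Take a feasible solution of its own relaxation and replace each distribution on $\Delta_k$ with its mean. By convexity of the functions $\hat\gamma$, this gives a solution of the relaxation of $I$ that costs no more. So the relaxation of $\Gamma_k$ is exact, and Theorem 6.1 yields 3.

The last claim follows from Theorem 7.1 and Lemma 2.1. □

The proof also shows what the relaxation of a finite discrete language is: an ordinary VCSP over a larger finite label set, with no integrality gap.

**Theorem 7.3.** *There is an algorithm that, given a finite language, decides whether it is discrete or universal.*

*Proof.* Run two searches in parallel. The first tests, for $k=1,2,\dots$, whether $\Gamma_k$ has a midpoint rule. Each test is a finite linear program. By Theorem 7.2, this search succeeds iff $\Gamma$ is discrete.

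The second enumerates instances $I_0$ with five terminals, together with rational linear forms $\varphi$. It tests whether the projection of $\operatorname{Opt}(I_0)$ is an adder, for which it suffices to check (4.1) and (4.2) at the vertices. If it succeeds, $\Gamma$ is universal by Proposition 4.1. If $\Gamma$ is not discrete, it does succeed, by the proof of Theorem 7.1. □

We have no bound on the running time of this algorithm.

We end with a purely polyhedral consequence, in which no costs appear.

**Theorem 7.4.** *Let $\mathcal R$ be a finite set of non-empty relations on $D$, and consider the solution polytopes of all systems over $\mathcal R$. Either all their vertices are $\frac1k$-integral for one fixed $k$, or the solution polytope of every feasible system (2.2) is a linear image of a face of one of them. In the latter case, the system over $\mathcal R$ has size linear in that of (2.2).*

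*Proof.* Let $\Gamma$ consist of the relations in $\mathcal R$, as hard constraints, and of the $d$ unary cost functions that are indicators of single labels. Its relaxations are systems over $\mathcal R$ with a rational linear objective, which is arbitrary up to an additive constant.

Every vertex is the unique optimum for some such objective. So if $\Gamma$ is discrete, the first alternative holds by Theorem 7.2.

Otherwise, take the instance $I$ from Proposition 4.1. The set $\operatorname{Opt}(I)$ is a face of the solution polytope of a system over $\mathcal R$. Pass to its subface on which $\varphi(x_{v_0})$ is largest. There the map (2.3) is linear. It is still onto, because in (4.3) we may take $u$ and $o$ from a point of this subface. □
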